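# Newton's Method with a Trust Region Can Fail to Converge on a Coercive Polynomial from Almost Every Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Newton's method with a Euclidean trust region, exactly solved subproblems, and fixed factors for contracting and expanding the radius. For each acceptance threshold $0<\eta_1\le 1/4$ we construct a coercive polynomial in six variables on which the iterates have no limit, for almost every pair of starting point and initial radius. The degree depends only on $\eta_1$, and the same polynomial serves for all values of the other parameters. Its minimizers form a circle, which the iterates approach. Hence analyticity, compact level sets and a random start, even taken together, do not ensure convergence of the entire sequence.

## 1. Introduction

The trust region modification of Newton's method drives the gradient to zero under mild assumptions. Whether the iterates themselves converge is a separate question. Sorensen [12] proved that they do if some limit point has a positive definite Hessian. He noted that no proof was available without a nonsingularity assumption, and he regarded failure as possible only in extremely pathological situations. Our purpose is to show that failure can occur with probability one for a polynomial.

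There is good reason to expect otherwise. By the Łojasiewicz inequality, bounded gradient trajectories of an analytic function converge. Absil, Mahony and Andrews [1] extended this to descent methods, including trust region methods under additional conditions on the steps or the models. Noll and Rondepierre [8] obtained convergence with a different acceptance test. Rebjock and Boumal [9,10] observed that exact subproblem solutions can carry an iterate away from a nonisolated minimizer. They also proved that truncated conjugate gradient steps converge locally under the Polyak–Łojasiewicz condition.

On the negative side, Mascarenhas [6] constructs and reviews divergent runs of line search methods, and Bolte and Pauwels [2] construct a convex function with a nonconvergent Newton flow. These constructions prescribe particular trajectories. A gradient trajectory can also spiral toward a circle, as on the "Mexican hat" discussed in [1], but the function then cannot be analytic.

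The result here concerns every run of the unmodified method that avoids one hyperplane. For acceptance thresholds at most $1/4$, no such run converges on our polynomial, and almost every run is of this kind.

Two of the variables descend a flat parabolic valley, a degenerate relative of Rosenbrock's [11]. The iteration eventually locks into a mode in which its progress along the valley is slow while the radius stays far larger than the valley steps. That progress satisfies the acceptance test and leaves the other variables free to take much longer steps. A small coupling term makes all of these steps turn the same way around the circle.

Section 2 states the theorem, and Section 3 analyzes the subproblems. Sections 4 and 5 show that the locked mode is reached. Section 6 completes the proof.

## 2. The Iteration and the Polynomial

Let $G=\nabla^2f(x)$ and $\psi(p)=f(x)+\nabla f(x)^Tp+\frac12p^TGp$. The following is Algorithm (3.3) of [12] with identity, or equivalently orthogonal, scaling matrices.

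**Algorithm (2.1):** Let $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $x=x_0$ and $\Delta>0$ be given. While $\nabla f(x)\neq0$:

1) Compute a global minimizer $p$ of $\psi$ on $\|p\|\le\Delta$.

2) Put $\mathrm{ared}=f(x)-f(x+p)$ and $\mathrm{pred}=f(x)-\psi(p)$.

3) If $\mathrm{ared}/\mathrm{pred}<\eta_1$, put $\Delta:=\gamma_1\Delta$. Otherwise put $x:=x+p$, and if $\mathrm{ared}/\mathrm{pred}>\eta_2$ put $\Delta:=\gamma_2\Delta$.

Each pass is a *trial*. A trial is *accepted* if it moves $x$, and *very successful* if it enlarges $\Delta$. The accepted trials produce the iterates $x_k$.

We use the following standard facts [3,7,12]. Each trial has a multiplier $\lambda\ge0$ with

$$(G+\lambda I)p=-\nabla f,\qquad G+\lambda I\succeq0,\qquad \lambda(\Delta-\|p\|)=0. \tag{2.2}$$

Thus $p$ minimizes $\psi+\frac\lambda2\|\cdot\|^2$, and for unit vectors $v$ with $v^T\nabla f\ne0$,

$$\mathrm{pred}\ge\frac\lambda2\|p\|^2,\qquad \mathrm{pred}\ge\frac{(v^T\nabla f)^2}{2(v^TGv+\lambda)}. \tag{2.3}$$

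The Cauchy bound $\mathrm{pred}\ge\frac12\|\nabla f\|\min(\Delta,\|\nabla f\|/\|G\|)$ also holds. Finally, for an infinite run on a smooth function with compact level sets, $\nabla f(x_k)\to0$, and if $x_k\to x^*$ then $\nabla^2f(x^*)\succeq0$ [12, Theorems (4.5) and (4.11)].

Identify $\mathbb R^6$ with the set of $x=(t,u,z,w)\in\mathbb R\times\mathbb R\times\mathbb C\times\mathbb C$. For an integer $n\ge200$ put

$$a=6n+1,\qquad j=14n+2,\qquad N=7a+1=3j+2,\qquad K=8a,$$

$$r=u+\tfrac12t^2,\qquad \rho=\tfrac12(|z|^2-1),\qquad m=t^K(r-it^{a+1}),\qquad e=w-mz .$$

Our polynomial is

$$f=\frac{t^N}{N}+R+Q+\frac{|e|^2}{2},\qquad R=\frac{r^4}{4}+\frac{t^{2j}r^2}{2},\qquad Q=\frac{\rho^{40}}{40}. \tag{2.4}$$

It is a sum of squares. It is coercive because a bound on $f$ bounds $t,r,z,e$, and hence $u,w$.

Differentiating with respect to $w,u,t,z$ in turn shows that a critical point has $e=r=t=0$ and $\rho z=0$. The critical set therefore consists of the circle of global minimizers

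$$\mathcal C=\{(0,0,z,0):|z|=1\}$$

and the origin, where the Hessian has a negative eigenvalue.

**Theorem (2.5):** For each $\eta_1\in(0,1/4]$ there is an $n_0$ with the following property. Let $n\ge n_0$, and apply Algorithm (2.1) to (2.4) with any admissible $\eta_2,\gamma_1,\gamma_2$.

(i) If no iterate lies in the hyperplane $t=0$, then $\{x_k\}$ is infinite and does not converge. More precisely, either $x_{k+1}-x_k\not\to0$ or every point of $\mathcal C$ is a limit point.

(ii) For Lebesgue almost every initial pair $(x_0,\Delta)\in\mathbb R^6\times(0,\infty)$, no iterate lies in that hyperplane.

## 3. Constrained Quadratic Minimization near the Circle

A run that avoids $t=0$ meets no critical point, so it is infinite. Until part (i) is proved we fix a run with

$$t_k\ne0\ \text{ for all }k,\qquad x_{k+1}-x_k\to0 . \tag{3.1}$$

Its limit points are critical and share one value of $f$. It cannot converge to the origin. Therefore $t,r,\rho,e\to0$.

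We usually omit $k$, and a subscript $+$ denotes a value at $x+p$. We write $[\alpha]^+=\max(\alpha,0)$. Put

$$\ell=t^j,\qquad \mu=\ell^3=t^{N-2},\qquad g=|t|^{N-1},\qquad \varepsilon=(8g/27)^{1/7}.$$

Thus $\varepsilon$ is a constant multiple of $|t|^a$. Since $a>1000$,

$$|t|^{-1}=O(\varepsilon^{-0.001}),\qquad \ell=O(\varepsilon^{2.33}),\qquad \mu=O(\varepsilon^{6.99}).$$

A trial is *proper* if it is accepted or has $\Delta\le\varepsilon^{1/2}$. Along proper trials $p\to0$. The symbols $O$ and $o$ refer to $k\to\infty$, uniformly over proper trials, and "late" means for all sufficiently large $k$. Unless stated otherwise, implied constants and the positive constants $c$ may depend on $n$, the parameters and the run.

**Lemma (3.2):** Along accepted trials, $\lambda\to0$.

Proof: Let $\Delta_k$ and $\lambda_k$ belong to the accepted trial at $x_k$, and put $\pi_k=\|\nabla f(x_k)\|/\Delta_k$. The Hessian is positive semidefinite on $\mathcal C$, so (2.2) gives $\lambda_k\le\pi_k+o(1)$.

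Fix $\delta>0$. A late trial with $\|\nabla f\|\ge\delta\Delta$ has small $\Delta$, model error $O(\Delta^3)$, and $\mathrm{pred}\ge c\Delta^2$ by the Cauchy bound. It is therefore very successful. Hence $\pi_{k+1}<\delta/\gamma_1$ if a trial is rejected at $x_{k+1}$.

If none is rejected there, the relation $\nabla f(x+p)=-\lambda p+O(\|p\|^2)$ gives

$$\pi_{k+1}\le(\pi_k+o(1))\,\Delta_k/\Delta_{k+1}.$$

The last factor is at most $1$, and it equals $1/\gamma_2$ when $\pi_k\ge\delta$. Thus $\limsup\pi_k\le\delta/\gamma_1$ for every $\delta$. □

Write $p=(\tau,\xi,s,\omega)$ and define

$$\varphi=r^3+\ell^2r,\qquad D=3r^2+\ell^2,\qquad q=\frac{\varphi}{D+\lambda},\qquad b=\xi+t\tau,\qquad \iota=-\frac\tau t .$$

Then $t_+=(1-\iota)t$ and $r_+=r+b+\frac12\tau^2$. We have $D|r|/3\le|\varphi|\le D|r|$, and $q$ lies between $0$ and $r$. We also put

$$W=\ell^2r^2/t^2\le\ell|\varphi|/t^2=o(|\varphi|).$$

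A trial is *regular* if $r\ge-\ell$ or $\lambda\ge2|\varphi|$.

**Lemma (3.3):** Late proper trials have the following properties.

(i) There is a number $S\ge-O(|t|^{K-2})$ with

$$S=(N-1)\mu+(1+o(1))\varphi+(1+o(1))\lambda,\qquad S\iota=(1+o(1))\mu+\lambda q+O(W).$$

(ii) If the trial is regular, then $S\ge(N\mu+|\varphi|+\lambda)/4$ and $|\iota|\le6/N$.

(iii) With $Z=t^N/(D+\lambda)\le t^2\ell$,

$$|b+q|\le2|t\tau|+O(Z),\qquad b=-(1+o(1))q+o(\tau^2)+O(Z).$$

Proof: Put $\kappa(t)=t^{2j}$ and $C=\lambda t-\kappa'r$. Every first or second derivative of $|e|^2$ that involves $t$ or $u$ is $O(|t|^{K-2})$. In the variables $(\tau,b)$, two of the equations (2.2) therefore read

$$(D+\lambda)b-C\tau=-\varphi+O(|t|^{K-2}),$$

$$S_0\tau-Cb=-t\mu-\tfrac12\kappa'r^2+O(|t|^{K-2}),$$

where $S_0=(N-1)\mu+\frac12\kappa''r^2+\varphi+\lambda(1+t^2)$.

Since $D\ge\max(\ell^2,2\ell|r|)$, we have

$$\frac{|C|}{D+\lambda}\le2|t|,\qquad \frac{C^2}{D+\lambda}\le2t^2\lambda+O(W).$$

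Eliminating $b$ gives the formulas in (i), with $S=S_0-C^2/(D+\lambda)$. The lower bound on $S$ follows from $G+\lambda I\succeq0$. Part (ii) follows from (i), because $|\varphi|\le2\mu$ when $|r|\le\ell$.

The first equation above gives the first assertion of (iii). For the second we estimate the two parts of $C\tau$. In a regular trial, (i), (ii) and $\lambda|q|\le|\varphi|$ give

$$\lambda|t\tau|=t^2\lambda|\iota|=O(t^N)+o(|\varphi|).$$

In an irregular trial the same bound follows from $\lambda<2|\varphi|$. Finally, $(\kappa'r)^2/(D+\lambda)^2=O(W)/(D+\lambda)=o(|q|)$. Hence $\kappa'r\tau/(D+\lambda)=o(|q|+\tau^2)$. □

The other four equations can be written exactly. Let $\dot m$ be the derivative of $m$ in the direction $p$, and put

$$F=\overline{\dot m}\,e+\frac{\lambda}{1+\lambda}\,\bar m(e-\dot mz).$$

Resolve $s=(s_1+is_2)z/|z|$ and $F=(F_1+iF_2)z/|z|$ into radial and tangential parts.

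**Lemma (3.4):** Put $H_2=\rho^{39}+\lambda+\lambda|m|^2/(1+\lambda)$ and $H_1=H_2+39\rho^{38}|z|^2$. Then $H_2\ge0$ and

$$H_1s_1=-\rho^{39}|z|+F_1,\qquad H_2s_2=F_2,\qquad \rho_+=\rho+|z|s_1+\tfrac12|s|^2, \tag{3.5}$$

$$\omega=-\frac{e-ms-\dot mz}{1+\lambda},\qquad e_+=-\lambda\omega-(m_+-m-\dot m)z-(m_+-m)s . \tag{3.6}$$

Proof: Let $\dot e=\omega-ms-\dot mz$. The $w$ and $z$ equations in (2.2) are $e+\dot e+\lambda\omega=0$ and

$$\rho^{39}(z+s)+39\rho^{38}\operatorname{Re}(\bar zs)z+\lambda s=\bar m(e+\dot e)+\overline{\dot m}\,e .$$

Eliminating $\omega$ and expanding $\rho_+$ and $e_+$ gives the identities. The number $H_2$ is the value of the quadratic form of $G+\lambda I$ at $(0,0,v,mv/(1+\lambda))$, where $v=iz/|z|$. □

## 4. Descent into the Valley

The variable $t$ may at first be far smaller than the others, and negative curvature may throw it across zero. We now show that its term nevertheless comes to dominate $f$. All trials in the proofs of this section are accepted.

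**Lemma (4.1):** The sum of $[\iota]^+$ over the irregular accepted trials is finite. Late accepted trials have $\iota\le1/4$, and $e=O(t^K)$.

Proof: We first show that at late steps $r\ge-\ell$ implies $r_+\ge-\ell_+$. Such a step is regular, and $\ell_+\ge\ell-j\ell|\iota|$.

Suppose that $r\ge-\ell/2$ or $\lambda\le\ell^2$. We have $q\le r/2$ when $r\ge\ell$. We also have $|q|\ge\ell/10$ when $-\ell\le r<-\ell/2$ and $\lambda\le\ell^2$. Lemma (3.3)(iii) therefore gives

$$r_+\ge-0.9\ell-o(\ell)+\tau^2/4 .$$

This suffices, since $j\ell|\iota|\le\tau^2/4+j^2\ell^2/t^2=\tau^2/4+o(\ell)$.

In the remaining case $|q|\ge\mu/(10\lambda)$ and $|\iota|=O(\mu/\lambda)$. Both $Z$ and $j\ell|\iota|$ are then $o(|q|)$, and the implication follows again.

Consequently, either all late steps are regular or $r<-\ell$ at all late iterates. In the latter event $Z=o(|q|)$, so

$$|r_+|=|r|-(1+o(1))|q|-(\tfrac12+o(1))\tau^2 .$$

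Thus $|r|$ decreases and $\tau^2\le3|r|$. An irregular step has $\lambda=o(D)$, so $|q|\ge0.3|r|$ and $|r_+|\le\frac34|r|$.

Suppose an irregular step has $\iota>0$ and $|r|\ge t^4$. The lower bound on $S$ forces $\lambda\ge|\varphi|/2$, and hence $S\iota\le-r^4/9\le-t^{16}/9$. But $0<\iota\le1/|t|$ gives $S\iota\ge-O(|t|^{K-3})$, a contradiction. So irregular steps with $\iota>0$ have $|r|<t^4$, and therefore $\iota\le2|r|^{1/4}$. These bounds decrease geometrically. With Lemma (3.3)(ii), this proves the first two assertions.

By (3.6), $|e_+|\le\lambda|e|+O(\max(t^K,t_+^K))$. Since $\lambda\to0$ and $|t_+|\ge\frac34|t|$, the ratio $|e|/t^K$ is bounded. □

It follows that the first and second derivatives of $|e|^2$ with respect to $(t,u,z)$ are $O(\varepsilon^{15})$. Also, in proper trials,

$$|e|^2=O(\varepsilon^{16}),\qquad F=O(\varepsilon^{15}),\qquad \omega=O(\varepsilon^{7}). \tag{4.2}$$

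Put $E=R+Q$.

**Lemma (4.3):** There are $\delta,c_0\in(0,1/2]$, depending only on $\eta_1$, for which $\Psi=\max(E,(1+\delta)Q)$ has the following property. At late accepted trials with $E\ge\varepsilon^{7.25}$,

$$\Psi_+\le(1-c_0\theta)\Psi,\qquad\text{where }\ \theta=\frac{E^{0.95}}{E^{0.95}+\lambda}.$$

At the other late accepted trials, $\Psi_+=O(\varepsilon^{7.25})$.

Proof: In this proof the constants $c$ depend at most on $\eta_1$. Acceptance and the convexity of $t^N$ give

$$E_+\le E+g|\tau|-\eta_1\,\mathrm{pred}+O(\varepsilon^{16}). \tag{4.4}$$

Lemma (3.3)(iii) gives $\tau^2=O(|r|+|r_+|+\ell)$, so

$$|\tau|=O\big((E+E_+)^{1/8}+\varepsilon\big). \tag{4.5}$$

With $\bar E=\max(E,\varepsilon^{7.25})$, it follows that $g|\tau|=o(\bar E)$ and $E_+\le E+o(\bar E)$. This proves the last assertion.

Now let $E\ge\varepsilon^{7.25}$, so that $\varepsilon^{16}=o(E\theta)$. If $R$ is at least a fixed fraction of $E$, then (2.3) in the $u$ direction gives

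$$\mathrm{pred}\ge\frac{\varphi^2}{3(D+\lambda)}\ge\frac{RD}{5(D+\lambda)},\qquad\text{with }\ D\ge R^{1/2}\ge E^{0.95}. \tag{4.6}$$

If $Q\ge E/2$ we use the radial $z$ direction instead. In either case $\mathrm{pred}\ge cE\theta$.

*Case $\lambda\le E^{0.95}$.* Here $\theta\ge1/2$, so (4.4) gives $E_+\le(1-2\delta)E$ for some $\delta\in(0,1/2)$ depending only on $\eta_1$. This defines $\delta$, and it yields $\Psi_+\le(1-\delta)\Psi$.

*Case $\lambda>E^{0.95}$.* Now $H_1$ and $H_2$ lie between absolute positive multiples of $\lambda$. By (3.5) and (4.2),

$$\rho_+=(1-\chi)\rho+o(\theta E^{1/40}),\qquad \chi=\rho^{38}|z|^2/H_1\le1/39 .$$

If $Q\ge E/4$, then $\chi\ge c\theta$ and $Q_+\le(1-c\theta)Q$. Otherwise $Q_+\le E/3$. In both cases $(1+\delta)Q_+\le(1-c\theta)\Psi$.

It remains to bound $E_+$ in this case. If $R<\delta Q/2$, then

$$E_+\le(1+\delta/2+o(1))Q\le(1-\delta/4)\Psi .$$

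Otherwise $R\ge\delta E/3$, and we claim that $g|\tau|=o(\mathrm{pred})$. For $\lambda\le D$ this holds because (4.6) gives $\mathrm{pred}\ge cE$. For $\lambda>D$, the geometric mean of (4.6) and $\mathrm{pred}\ge\lambda\tau^2/2$ gives $\mathrm{pred}\ge c|\varphi\tau|$. Since $|\varphi|\ge cR^{3/4}$, we have $g=o(|\varphi|)$, and the claim holds again. Now (4.4) gives $E_+\le(1-c\theta)E$. □

We choose $n_0\ge200$ so that $N>90/c_0$ whenever $n\ge n_0$.

**Theorem (4.7):** Under (3.1) and for $n\ge n_0$, we have $E=O(\varepsilon^{7.25})$, and $\iota\to0$ along accepted trials.

Proof: Put $h=-\log|t|+8[r]^+$, and consider a late step with $E\ge\varepsilon^{7.25}$. Both $\mu$ and $W$ are $o(E^{0.95})$, and $\theta\ge\frac12\min(1,E^{0.95}/\lambda)$. Hence $Z$ and $W/(|\varphi|+\lambda+\mu)$ are $o(\theta)$.

Lemma (3.3)(iii) gives

$$[r_+]^+\le[r]^+-[q]^++2|t\tau|+\tfrac12\tau^2+o(\theta).$$

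The two terms containing $\tau$ are $o(\min(1,|\iota|))$. Since $\iota\le1/4$, we obtain

$$h_+-h\le2\big([\iota]^+-4[q]^+\big)+o(\theta).$$

For a regular step, Lemma (3.3)(i) and (ii) then give

$$h_+-h\le2\min\Big([\iota]^+,\frac{5\mu}{N\mu+\lambda}\Big)+o(\theta)\le\Big(\frac{10}N+o(1)\Big)\theta . \tag{4.8}$$

Consider $X=\log\Psi+Jh$ with $J=9$, and with $\log0=-\infty$. By Lemma (4.3) and the choice of $N$, at steps with $E\ge\varepsilon^{7.25}$ it can increase only by $2J[\iota]^+$, and only when the step is irregular. These increases are summable by Lemma (4.1). After any other late step, $X$ is below a fixed constant, because $J\le7.25a$.

So $X$ is bounded above, that is, $E=O(|t|^9)$. The bound $E_+\le E+o(\bar E)$ and (4.5) now give $|\tau|=O(|t|^{9/8})$. Hence $\iota\to0$.

With this information the minimum in (4.8) is $o(\theta)$. We may therefore repeat the argument with $J=7.25a$. □

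We record the consequences

$$r=O(\varepsilon^{1.8}),\qquad \rho^{37}=O(\varepsilon^{6.7}),\qquad \rho^{39}=o(\varepsilon^7),\qquad W=o(\mu). \tag{4.9}$$

Moreover, $\varepsilon_+/\varepsilon\to1$ along accepted trials.

## 5. Behavior of the Trust Region

The natural scaled variables are

$$y=\frac{2r}{3\varepsilon^2},\qquad \sigma=\frac{|\tau|}{\varepsilon},\qquad d=\frac\Delta\varepsilon .$$

**Lemma (5.1):** There is a $\sigma_0>0$ such that late trials with $\Delta\le\varepsilon^{1/2}$ and $\sigma\le\sigma_0$ are very successful. Consequently $d$ is bounded away from zero.

Proof: Consider trials with $\Delta\le\varepsilon^{1/2}$ and $\sigma\le2$. Put

$$v=r_+-r,\qquad V=\varepsilon^7\min(\Delta,\varepsilon),\qquad B=|\varphi|+\varepsilon^6 .$$

Both $b$ and $v$ are $O(\varepsilon^{1.8})$. Four contributions to the model error are $o(V)$:

- $O(|t|^{N-3}|\tau|^3)$ from $t^N/N$;
- $O(\ell^2\varepsilon^{3.6}|\tau/t|)$ from the variation of the coefficient $t^{2j}$;
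- $O(\varepsilon^{6.7}\Delta^3)$ from $Q$;
- $O(|t|^{K-3}\Delta^3)$ from $|e|^2$.

Therefore

$$\mathrm{pred}-\mathrm{ared}=\tfrac12D(v^2-b^2)+v^3(r+v/4)+o(V). \tag{5.2}$$

Next we show that

$$\mathrm{pred}\ge c\big(V+|\varphi|\min(\Delta,|r|)\big). \tag{5.3}$$

A step in $u$ alone, of length $L=\min(\Delta,|r|/3)$, lowers the model by at least $|\varphi|L/2-o(V)$. This proves (5.3) when $|r|>\varepsilon^2$. When $|r|\le\varepsilon^2$ we have $|\varphi|\le2\varepsilon^6$. A step toward $t=0$ with $b=s=\omega=0$ and $|\tau|=\min(\Delta,\varepsilon)/2$ then lowers the model by at least $cV$, which completes the proof of (5.3). The same two cases show that $B\tau^2=O(\sigma\,\mathrm{pred})$.

The first term in (5.2) equals $\frac12D\tau^2(b+\tau^2/4)$. It is $O(B\tau^2)$ by Lemma (3.3)(iii).

For the second term, suppose first that $|\varphi|\ge g$. Then $v=-(1+o(1))q+\nu$ with $0\le\nu\le\tau^2$. If $\tau^2\le|q|/2$, then $vr\le0$ and $|v|\le2|r|$, so the term is nonpositive. Otherwise $v=O(\tau^2)$ and the term is $O(B\tau^2)$.

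If instead $|\varphi|<g$, then $|r|\le|t|\ell$. Now $v$ is both $O(|t|\ell+\tau^2)$ and $O(\Delta)$, so the term is $O(B\tau^2)+o(V)$.

We have shown that $\mathrm{ared}/\mathrm{pred}\ge1-O(\sigma)-o(1)$, which is the first assertion. A late trial with $d\le\sigma_0$ therefore multiplies $d$ by $\gamma_2+o(1)$. No late trial multiplies it by less than $\gamma_1$. This gives the second assertion. □

For $Y\ge0$ and $\Sigma>0$ define

$$Y_+=\frac{2Y+\Sigma^2}{3},\qquad P=8\Sigma-4Y^3\Sigma^2+2Y^4,\qquad A=8\Sigma+3Y^4-3Y_+^4 .$$

The next lemma shows that $P$ and $A$ play the roles of predicted and actual reduction in the limit.

**Lemma (5.4):**

(i) Accepted trials satisfy $y_+=(2y+\sigma^2)/3+o(1+|y|+\sigma^2)$. In particular, $\liminf y\ge0$.

(ii) Late proper trials have $\iota>0$. If $y\to Y\in[0,\infty]$ and $d\to\bar d\in(0,\infty]$ along a sequence of them, then $\sigma\to\Sigma:=\min(\bar d,Y^{-3})$.

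(iii) If moreover $\Delta\le\varepsilon^{1/2}$, $Y<\infty$ and $\Sigma<2$, then $\liminf\mathrm{ared}/\mathrm{pred}\ge\min(1,A/P)$ along that sequence.

Proof: We first show that $\lambda=O(|\varphi|+\varepsilon^6)$. Otherwise the ratio tends to infinity along a sequence of proper trials, which are then regular. By Lemma (3.3), (3.5), (4.2) and (4.9), each of $\tau,b,s,\omega$ is $o(\varepsilon)$ along that sequence. This contradicts $\|p\|=\Delta\ge c\varepsilon$.

It follows that $q=r/3+o(|r|+\varepsilon^2)$. Part (i) is now a consequence of Lemma (3.3)(iii).

For bounded $y$ we have $\lambda q=O(\varepsilon^8)=o(\mu)$, and for $y\ge0$ we have $\lambda q\ge0$. Thus $S\iota\ge\mu/2$. Since $S\ge-O(|t|^{K-2})$ and $|\iota|\le1/|t|$, this forces $\iota>0$.

If $Y=\infty$, then $|\tau|=O(g/\varphi+|t|q)=o(\varepsilon)$, as required. If $Y<\infty$, put $\hat\lambda=8\lambda/(27\varepsilon^6)$. Lemma (3.3)(i) becomes

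$$(Y^3+\hat\lambda+o(1))\,\sigma=1+o(1).$$

Pass to any subsequence on which $\hat\lambda$ converges. If its limit is zero, then $\sigma\to Y^{-3}$, and $Y^{-3}\le\bar d$ because $\sigma\le d$. If its limit is positive, then $\xi,s,\omega$ are $o(\varepsilon)$ and $\|p\|=\Delta$. So $\sigma\to\bar d<Y^{-3}$. This proves (ii).

For (iii), let $U=27\varepsilon^8/64$, and note that $b=-r/3+o(\varepsilon^2)$. The feasible step $(\tau,\xi,0,0)$ lowers the model by

$$g|\tau|-\tfrac12\varphi\tau^2+\tfrac16r^4+o(U)=(P+o(1))U .$$

This is a lower bound for $\mathrm{pred}$, and $P\ge4\Sigma>0$. Substitution in (5.2) gives $\mathrm{pred}-\mathrm{ared}=(P-A+o(1))U$. □

**Lemma (5.5):** If $Y\ge0$, $0<\Sigma\le1.604$ and $\Sigma Y^3\le1$, then $A>P/4$. Also, $(2Y+Y^{-6})/3>0.9$ for all $Y>0$.

Proof: Put $T=Y/\Sigma^2$ and $\Phi(T)=1+8T+24T^2+5T^3-51.5\,T^4$. Expansion gives

$$27(A-P/4)=\Sigma\,\big(162-\Sigma^7\Phi(T)\big).$$

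The hypotheses give $\Sigma^7\le\min(27.32,T^{-3})$. The function $\Phi$ increases on $[0,1/3]$, the function $\Phi(T)/T^3$ decreases for $T>0$, and $\Phi(1/3)<5.89$. Hence $\Sigma^7\Phi(T)<27.32\cdot5.89<162$.

The second assertion follows from the arithmetic–geometric mean inequality, which gives $2Y+Y^{-6}\ge7\cdot3^{-6/7}>2.7$. □

Call a trial *locked* if $y\ge0.855$ and $d\ge0.93$.

**Theorem (5.6):** Under (3.1), and for $\eta_1\le1/4$ and $n\ge n_0$, all late trials are locked and have $\Delta\ge\gamma_1\varepsilon^{1/2}$. Moreover, $y$ is bounded, and late accepted trials have $c\le\sigma\le2$.

Proof: We apply Lemma (5.4) by passing to convergent subsequences. Note that $0.855^{-3}<1.6$. Lemmas (5.4) and (5.5), together with Lemma (5.1) when $Y=\infty$, give the following statement.

(∗) A late trial with $\Delta\le\varepsilon^{1/2}$ is accepted if $d\le1.604$ or $y\ge0.855$.

*Locking persists.* If a late locked trial is rejected, then (∗) shows that the next trial has $d\ge\gamma_1\varepsilon^{-1/2}$, with the same $y$. If it is accepted, then $d$ does not decrease, because $\varepsilon$ decreases. In that case also

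$$y_+\ge\min\big((2\cdot0.855+0.93^2)/3,\ 0.9\big)-o(1)>0.855 .$$

It therefore suffices to obtain a contradiction from the assumption that no late trial is locked.

*There is a forbidden interval of radii.* A late accepted trial with $d\ge1.602$ would have

$$y_+\ge\min(1.602^2/3,\ 0.9)-o(1)>0.855,$$

so the next trial would be locked. By (∗), no late trial has $d\in[1.602,1.604]$. Those below this interval are accepted, and those above it are rejected. In particular $y$ is bounded.

*Pauses have bounded length.* Call a trial a pause if it is accepted but not very successful. Suppose there were arbitrarily long strings of consecutive pauses. Taking limits would produce $\bar d\in(0,1.602]$ and a sequence of numbers $Y_i\ge0$ with

$$\Sigma_i=\min(\bar d,Y_i^{-3}),\qquad Y_{i+1}=(2Y_i+\Sigma_i^2)/3,\qquad A_i/P_i\le\eta_2<1 .$$

If $\bar d>0.93$, the absence of locking gives $Y_i\le0.855$. Then $\Sigma_i>0.93$, so $\liminf Y_i\ge0.93^2>0.855$, which is impossible. If $\bar d\le0.93$, then $\limsup Y_i\le\bar d^{\,2}<1$. Hence $\Sigma_i=\bar d$ eventually, and $Y_i\to\bar d^{\,2}$. But then $A_i/P_i\to8\bar d/(8\bar d-2\bar d^{\,8})>1$, which is also impossible.

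*The forbidden interval cannot be avoided.* Put $L=\log(d/1.603)$, $\alpha=\log\gamma_2$ and $\beta=-\log\gamma_1$. Choose $0<\zeta<\min(\alpha,\beta)/2$ so small that late values of $L$ avoid $(-\zeta,\zeta)$.

A trial with $L>0$ subtracts $\beta$ from $L$. A trial with $L<0$ adds $0$ or $\alpha$, together with the drift $\log(\varepsilon/\varepsilon_+)$. These drifts are positive, tend to zero, and have infinite sum.

Because pauses have bounded length, $L$ eventually stays in $[-\beta,\alpha+\zeta]$. It therefore avoids $(-\zeta,\zeta)$ modulo $\alpha+\beta$ as well. On this circle, every trial other than a pause acts as rotation by $\alpha$, apart from the drift. Any fixed number of rotations takes boundedly many trials, and so accumulates drift $o(1)$.

If $\alpha/(\alpha+\beta)$ is irrational, a fixed number of rotations suffices to bring any point within $\zeta/2$ of zero. If it is rational, with denominator $J$ in lowest terms, then $L$ modulo $(\alpha+\beta)/J$ moves by the drift alone. At arbitrarily late times it is within $\zeta/2$ of zero. One of the next $J$ rotations then brings $L$ within $\zeta/2+o(1)$ of zero modulo $\alpha+\beta$. Either case is a contradiction.

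Thus all late trials are locked. By (∗), late rejections require $\Delta>\varepsilon^{1/2}$. Since $\varepsilon$ decreases to zero, $\Delta\ge\gamma_1\varepsilon^{1/2}$ eventually. Lemma (5.4) now gives, in turn, $\limsup\sigma\le1.6$, $\limsup y\le2.56$ and $\liminf\sigma>0$. □

## 6. Failure of Convergence

**Proof of Theorem (2.5)(i):** We assume (3.1) and show that $z_k$ winds around the circle infinitely often. Consider late accepted trials, and put $M=t^K\varepsilon^2$, which is a constant multiple of $\varepsilon^{10}$.

By Section 5, $r$ and $b$ are $O(\varepsilon^2)$, $\lambda=O(\varepsilon^6)$, $\iota>0$ and $c\varepsilon\le|\tau|\le2\varepsilon$. Since $a$ is odd, $t^a\tau\le-c\varepsilon^2$. The definition of $m$ therefore gives

$$\dot m=O(M),\qquad \operatorname{Im}\dot m\ge cM,\qquad m_+-m-\dot m=\tfrac12t^K\tau^2+o(M).$$

Since $s\to0$, equation (3.6) gives $e_+=-\frac12t^K\tau^2z_++o(M)$. So every late iterate has $e=-M'z/|z|+o(M)$, where $M'$ is real and $cM\le M'=O(M)$. Also $F=\overline{\dot m}\,e+o(M^2)$. Consequently

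$$F_2\ge c\varepsilon^{20},\qquad F_1=O(F_2).$$

By Lemma (3.4), $H_2>0$ and $s_2>0$. Each late step thus increases $\arg z$ by $(1+o(1))s_2$. As these increments tend to zero, it is enough to prove that $\sum s_2=\infty$.

We claim first that $|s|\ge c\varepsilon^{1/2}$. With $\chi=\rho^{38}|z|^2/H_1\in[0,1/39]$, equation (3.5) gives

$$|z|s_1=-\chi\rho+O(s_2). \tag{6.1}$$

If $\lambda>0$, then $\|p\|=\Delta\ge\gamma_1\varepsilon^{1/2}$. The components $\tau,\xi,\omega$ are $O(\varepsilon)$, so the claim follows. If $\lambda=0$, then $H_2=\rho^{39}>0$ and $\chi\to1/39$. Hence $\rho=O(|s|)$ by (6.1), and

$$c\varepsilon^{20}\le F_2=\rho^{39}s_2=O(|s|^{40}).$$

This proves the claim.

Since $t\to0$ and $0<\iota\le1/4$, we have $\sum\iota=\infty$. But $\iota=O(\varepsilon/|t|)=O(\varepsilon^{1/2})$, so $\sum|s|=\infty$.

Finally, (3.5) and (6.1) give

$$|\rho_+|\le|\rho|-\tfrac12\chi|\rho|+O(s_2).$$

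If $\sum s_2$ were finite, then $\sum\chi|\rho|$ would be finite, and by (6.1) so would $\sum|s|$. Therefore $\sum s_2=\infty$. □

For part (ii) we show that preimages of null sets are null, as is done in the study of saddle point avoidance [5]. Two degeneracies must first be excluded: the hard case of the subproblem, and a loss of rank in the Newton map.

**Lemma (6.2):** For almost every $x$, no eigenvector of $G$ is orthogonal to $\nabla f$. Also, the Jacobian determinant of the rational map $\mathcal N(x)=x-G^{-1}\nabla f$ is not identically zero.

Proof: Fix a small $t\ne0$, and take $r=z=0$. For real $w$, the $(t,u)$ block $G_0$ of $G$ has the quadratic form $(N-1)\mu\tau^2+\ell^2b^2$. Its eigenvalues are distinct and lie in $(0,1)$, and its eigenvectors have $\tau\ne0$. Moreover $m\neq0$, and the map $v=(\tau,\xi)\mapsto\dot m(v)$ is a real isomorphism onto $\mathbb C$.

*The Newton map.* We have $D\mathcal N=-G^{-1}\dot G$, where $\dot G$ is the derivative of $G$ along the Newton step. On the plane $z=w=0$ the matrix $G$ is block diagonal. Its second block is the real form of

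$$\begin{pmatrix}\rho^{39}+|m|^2&-\bar m\\-m&1\end{pmatrix},\qquad \rho=-\tfrac12 .$$

At our point, with $w=0$, the matrix $G$ is nonsingular. The Newton step has $b=s=\omega=0$ and $\tau=-t/(N-1)$.

The second block of $\dot G$ is nonsingular because $\dot m\ne0$. The first block is a nonzero multiple of the form

$$(N-1)(N-2)t^{N-3}\tau^2+2t^{2j}\tau b+2jt^{2j-1}b^2 .$$

Its determinant is $2j(N-1)(N-2)t^{5j-2}-t^{4j}$, which is nonzero for small $t$.

*The eigenvectors.* The first assertion holds at $x$ exactly when the polynomial $\det[\nabla f,G\nabla f,\dots,G^5\nabla f]$ is nonzero there. So one such point suffices.

Take $w>0$. An eigenvector $(v,s,\omega)$ with eigenvalue $\Lambda$ satisfies

$$\omega-ms=\Lambda\omega,\qquad (\rho^{39}-\Lambda)s-\bar m(\omega-ms)=w\,\overline{\dot m(v)},$$

$$\tilde v^T(G_0-\Lambda I)v=w\operatorname{Re}(\dot m(\tilde v)s)\quad\text{for all }\tilde v .$$

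If $\Lambda=1$, these equations force $s$, $v$ and $\omega$ to vanish in turn. So $\Lambda\ne1$, and

$$\Xi(\Lambda)s=w\,\overline{\dot m(v)},\qquad \Xi(\Lambda)=\rho^{39}-\Lambda-\frac{|m|^2\Lambda}{1-\Lambda}.$$

If $\Xi(\Lambda)=0$ or $v=0$, the eigenvector again vanishes. Put $\nu=w^2/\Xi(\Lambda)$, and let $\Gamma$ be the matrix of the form $|\dot m(v)|^2$. Then $(G_0-\nu\Gamma)v=\Lambda v$, and orthogonality to $\nabla f$ means

$$(1-\Lambda)\,t\mu\tau+\nu\Lambda\operatorname{Re}\big(m\,\overline{\dot m(v)}\big)=0. \tag{6.3}$$

By Rellich's theorem [4, Chapter II, §6], the symmetric pencil $G_0-\nu\Gamma$ has eigenvalues and orthonormal eigenvectors that are analytic for $\nu\in\mathbb R$. At $\nu=0$ the two eigenvalues differ, and (6.3) fails on both branches. Hence only countably many pairs $(\nu,\Lambda)$ admit a solution of (6.3). Each pair determines $w^2=\nu\,\Xi(\Lambda)$, and any other $w>0$ gives the required point. □

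**Proof of Theorem (2.5)(ii):** If $G+\lambda I$ is singular in (2.2), then $\nabla f$ is orthogonal to an eigenvector of $G$. So outside a null set of $x$, every trial has $G+\lambda I\succ0$. There the map $\mathcal T(x,\Delta)=(x+p,\Delta)$ is well defined.

We show that preimages of null sets under $\mathcal T$ are null. By the inverse function theorem, this property holds for any rational map whose Jacobian determinant is not identically zero. On the part where $\lambda=0$, it therefore follows from Lemma (6.2).

On the part where $\lambda>0$, put $p=-(G+\lambda I)^{-1}\nabla f$ and consider the rational map $(x,\lambda)\mapsto(x+p,\|p\|^2)$. As $\lambda\to\infty$ at a noncritical $x$, its Jacobian determinant is

$$-2\|\nabla f\|^2\lambda^{-3}(1+o(1)).$$

A null set thus has a null preimage in the variables $(x,\lambda)$. The smooth map $(x,\lambda)\mapsto(x,\|p\|)$ carries that preimage to a null set of pairs $(x,\Delta)$.

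Every state of the algorithm arises from the initial pair by a finite composition of $\mathcal T$ and multiplications of $\Delta$ by $\gamma_1$ or $\gamma_2$. There are countably many such compositions. Hence almost no initial pair ever reaches the exceptional set of Lemma (6.2) or the hyperplane $t=0$. □

## 7. Conclusions

For acceptance thresholds at most $1/4$, the subsequential convergence theorems of [12] cannot be strengthened to convergence of the entire sequence. This remains so if one considers only coercive polynomials and asks only for convergence with positive probability from a start and radius drawn with a density. No choice of $\eta_2,\gamma_1,\gamma_2$ avoids the example.

The exceptional hyperplane cannot be omitted from Theorem (2.5). Suppose $t_0=w_0=0$, $u_0>0$, and $z_0>1$ is real. Then the Hessians along the run are positive definite, $u_k$ and $z_k$ decrease monotonically, and the iterates converge.

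The theorem concerns exact arithmetic and exact subproblem solutions, and we have made no attempt to keep the degree or the dimension small. The function values and gradients still tend to zero, so a gradient tolerance stops the method near a minimizer. The restriction $\eta_1\le1/4$ enters only through Lemma (5.5). We have not treated larger thresholds, and we have not determined whether the alternative $x_{k+1}-x_k\not\to0$ ever occurs for this polynomial.

## 8. References

[1] Absil, P.-A., R. Mahony, and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16, 531–547, 2005.

[2] Bolte, J. and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999, 2020.

[3] Conn, A. R., N. I. M. Gould, and Ph. L. Toint, Trust-Region Methods, SIAM, Philadelphia, 2000.

[4] Kato, T., Perturbation Theory for Linear Operators, 2nd ed., Springer-Verlag, Berlin, 1976.

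[5] Lee, J. D., M. Simchowitz, M. I. Jordan, and B. Recht, Gradient descent only converges to minimizers, Conference on Learning Theory, 2016.

[6] Mascarenhas, W. F., The divergence of the BFGS and Gauss Newton methods, arXiv:1309.7922, 2013.

[7] Moré, J. J. and D. C. Sorensen, Computing a trust region step, SIAM J. Sci. Stat. Comput. 4, 553–572, 1983.

[8] Noll, D. and A. Rondepierre, Convergence of linesearch and trust-region methods using the Kurdyka–Łojasiewicz inequality, in Computational and Analytical Mathematics, Springer, New York, 2013.

[9] Rebjock, Q. and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for C² functions, arXiv:2303.00096, 2023.

[10] Rebjock, Q. and N. Boumal, Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices, arXiv:2311.07404, 2023.

[11] Rosenbrock, H. H., An automatic method for finding the greatest or least value of a function, Computer J. 3, 175–184, 1960.

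[12] Sorensen, D. C., Newton's method with a model trust-region modification, Report ANL-80-106, Argonne National Laboratory, 1980.
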